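# A SHORT PROOF OF THE REFORMULATION THEOREM FOR THE DISTRIBUTIONALLY ROBUST KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the distributionally robust quadratic knapsack problem with a single chance constraint, a piecewise linear concave utility, and a risk level in $[0,1)$. The data depend linearly on a random vector with a given closed convex support set, a given mean in the interior of that set, and a positive definite upper bound on its covariance matrix. For compact supports, Cheng, Delage, and Lisser gave a deterministic program whose solution is feasible and is at least as good as the optimum for any smaller capacity. We give a short proof of their theorem that cites only the separation of convex sets in finite dimensions. A binary label is attached to the random vector, after which one hyperplane supplies all the variables that represent the chance constraint. No minimax theorem, second dualization, or perturbation of the capacity is needed. The same proof shows that the deterministic program is exact and that the support may be unbounded.

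**Key words.** chance constraints, distributionally robust optimization, knapsack problem, moment problem, separating hyperplane

**AMS subject classifications.** 90C15, 90C22, 90C34

## 1. Introduction.

In the quadratic knapsack problem, a selection among $n$ items is encoded by a binary vector $\mathbf{x}$. It earns the reward $\mathbf{x}^T\mathbf{R}\mathbf{x}$, and its weight $\mathbf{w}^T\mathbf{x}$ may not exceed a capacity $d$. Suppose that the rewards and weights are random, and that their distribution $F$ is known only to belong to a family $\mathcal{D}$. Given a utility function $u$ and a risk level $\eta$, the distributionally robust version of the problem is

$$\underset{\mathbf{x}\in\{0,1\}^n}{\text{maximize}}\quad \inf_{F\in\mathcal{D}}\mathbb{E}_F[u(\mathbf{x}^T\tilde{\mathbf{R}}\mathbf{x})] \tag{1.1a}$$

$$\text{subject to}\quad \inf_{F\in\mathcal{D}}\mathbb{P}_F(\tilde{\mathbf{w}}^T\mathbf{x}\le d)\ge 1-\eta. \tag{1.1b}$$

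Cheng, Delage, and Lisser [2] studied this problem for a piecewise linear concave $u$ and a family $\mathcal{D}$ described by a compact convex support, an interior mean, and a positive definite covariance bound. Their main theorem [2, Theorem 3.4] concerns a deterministic program, recalled as (3.1) below. It states that the solution of this program is feasible for (1.1), and performs at least as well as an optimal solution of (1.1) with capacity $d-\epsilon$, for every $\epsilon>0$.

We give a simpler proof of this theorem. The usual approach first dualizes the worst-case probability of overflow. This produces an inequality that holds only on the overflow region, and further work is needed to remove that restriction. We instead mark some outcomes with a label $\theta=1$. If the marked outcomes have probability greater than $\eta$, then (1.1b) forces their *average* weight to be at most $d$, because they can be merged into one atom without leaving $\mathcal{D}$. This statement involves only expectations, and it says that two convex sets in a Euclidean space are disjoint. A hyperplane that separates them gives the required variables of (3.1). The objective is handled by a special case of the same lemma.

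The argument proves somewhat more than is stated in [2]. For $0\le\eta<1$, problems (1.1) and (3.1) have the same feasible selections and assign them the same values, even when the support is unbounded. Exact reformulations of a single robust chance constraint are already known, as we explain in section 2. The contribution of this paper is the proof.

Section 2 compares the proof with earlier ones and credits its ingredients. Section 3 contains the theorem, its complete proof, and an example of the boundary cases. Section 4 concludes.

## 2. Prior work.

Bounding an expectation by means of a polynomial majorant is the classical approach to Chebyshev-type inequalities. The sharpness of such bounds, and its proof by separation in the space of moments, go back to Isii [6] and Karlin and Studden [7]. Shapiro [13] treated the question within conic duality. Delage and Ye [3] applied that theory to support, mean, and covariance information, and the reformulation of the objective (1.1a) comes from their work. Zhen, Kuhn, and Wiesemann [16] later showed how abstract duality can be replaced by finite convex duality, using conjugates and perspective functions.

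For chance constraints, El Ghaoui, Oks, and Oustry [4] reformulated the worst-case value-at-risk of a linear loss with known mean and covariance. In the same moment setting, Zymler, Kuhn, and Rustem [17] proved that the conditional value-at-risk (CVaR) approximation of a single constraint is exact for concave and for quadratic losses. Exact convex reformulations of a single constraint for broader families of distributions were obtained by Hanasusanto et al. [5] and by Xie and Ahmed [15]. These derivations pass through the dual of the worst-case probability problem, a second dualization over the violation region, and a change of variables. The proof in [2] follows this pattern as well. It makes the capacity inequality strict, invokes moment duality, and introduces a multiplier for the overflow region. It then applies Sion's minimax theorem, restricts the multiplier to positive values, and passes to its reciprocal.

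A different route comes from the theory of risk measures. Pesenti, Wang, and Wang [10] showed that a distortion risk measure can be convexified without changing its worst-case value, under a semicontinuity condition, when the family of distributions is *closed under concentration*. This means that parts of a distribution may be replaced by their conditional means. See also Cai, Li, and Mao [1]. This principle equates a worst-case upper quantile with a worst-case CVaR. To arrive at (3.1) from there, one still has to reconcile upper and lower quantiles, apply the formula of Rockafellar and Uryasev [12], exchange a minimum and a supremum (see [8, section 5]), and use moment duality with attainment.

Our proof borrows from both lines of work. The averaging step is the concentration operation of [10]. The verification that (3.1) is safe is the familiar Markov-type bound; see Nemirovski and Shapiro [9]. Auxiliary random variables are a standard device in this field [14], and the multiplier of our label plays the role of the threshold in [12]. Lemma 3.5 is the classical separation argument with one additional coordinate.

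What we have not found in the literature is the observation that this coordinate, together with the averaging step, does all the remaining work. Each route above needs moment duality followed by, or combined with, another duality or minimax argument. Here the chance constraint needs one separation, which is what the proof of moment duality alone would require.

## 3. Distributionally robust knapsack problem.

We first state the model and the theorem. We then prove a separation lemma and apply it once to the objective and once to the chance constraint.

### 3.1. Finite dimensional reformulation.

We write $\mathbf{A}\bullet\mathbf{B}=\sum_{i,j}A_{ij}B_{ij}$. Matrices compared by $\succeq$ are symmetric. The following setting is that of [2], without the requirement that the support be bounded.

**Definition 3.1.** *The rewards and weights are given in terms of a random vector $\xi\in\mathbb{R}^m$ by*

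$$\tilde{\mathbf{R}}=\sum_{j=1}^m \xi_j\mathbf{A}_j,\qquad \tilde{\mathbf{w}}=\mathbf{B}\xi,$$

*where $\mathbf{A}_j\in\mathbb{R}^{n\times n}$ and $\mathbf{B}\in\mathbb{R}^{n\times m}$ are fixed.*

*Assumption* 3.2. The utility is $u(y)=\min_{1\le k\le K}(a_ky+b_k)$, with every $a_k\ge0$.

*Assumption* 3.3. The set $\mathcal{S}\subseteq\mathbb{R}^m$ is closed and convex, $\mu$ is an interior point of $\mathcal{S}$, $\Sigma\succ0$, and

$$\mathcal{D}=\left\{F\ \middle|\ \mathbb{P}_F(\xi\in\mathcal{S})=1,\ \ \mathbb{E}_F[\xi]=\mu,\ \ \mathbb{E}_F[(\xi-\mu)(\xi-\mu)^T]\preceq\Sigma\right\}.$$

**Theorem 3.4.** *Let Assumptions 3.2 and 3.3 hold and let $0\le\eta<1$. Consider the following problem in $\mathbf{x}$ and the auxiliary variables $t,\bar t,s\in\mathbb{R}$, $\mathbf{q},\bar{\mathbf{q}}\in\mathbb{R}^m$, and $\mathbf{Q},\bar{\mathbf{Q}}\in\mathbb{R}^{m\times m}$:*

$$\text{maximize}\quad t-\mu^T\mathbf{q}-(\Sigma+\mu\mu^T)\bullet\mathbf{Q} \tag{3.1a}$$

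$$\text{subject to}\quad t\le a_k\sum_{j=1}^m\zeta_j\,\mathbf{x}^T\mathbf{A}_j\mathbf{x}+b_k+\zeta^T\mathbf{q}+\zeta^T\mathbf{Q}\zeta\quad\forall\,\zeta\in\mathcal{S},\ \forall\,k, \tag{3.1b}$$

$$\bar t+2\mu^T\bar{\mathbf{q}}+(\Sigma+\mu\mu^T)\bullet\bar{\mathbf{Q}}\le\eta s, \tag{3.1c}$$

$$\bar t+2\zeta^T\bar{\mathbf{q}}+\zeta^T\bar{\mathbf{Q}}\zeta\ge0\quad\forall\,\zeta\in\mathcal{S}, \tag{3.1d}$$

$$\bar t+2\zeta^T\bar{\mathbf{q}}+\zeta^T\bar{\mathbf{Q}}\zeta-s+2d-2\zeta^T\mathbf{B}^T\mathbf{x}\ge0\quad\forall\,\zeta\in\mathcal{S}, \tag{3.1e}$$

$$\mathbf{Q}\succeq0,\quad\bar{\mathbf{Q}}\succeq0,\quad s\ge0,\quad\mathbf{x}\in\{0,1\}^n. \tag{3.1f}$$

*A binary vector $\mathbf{x}$ extends to a feasible solution of (3.1) if and only if it satisfies (1.1b). In that case, the maximum of (3.1a) over the auxiliary variables is attained and equals the objective (1.1a) at $\mathbf{x}$.*

*In particular, if (1.1) is feasible, then (3.1) has an optimal solution. The selection $\hat{\mathbf{x}}^*$ in any such solution is optimal for (1.1), and it performs at least as well as every feasible solution of (1.1) with $d$ replaced by $d-\epsilon$, for every $\epsilon>0$.*

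For compact $\mathcal{S}$, the last paragraph contains the conclusion of [2, Theorem 3.4]. In [2] the risk level is described only as small. Example 3.7 shows that $\eta=1$ has to be excluded there too.

### 3.2. Proof through separation.

By a *convex quadratic* we mean a function $g(\zeta)=c+\mathbf{p}^T\zeta+\zeta^T\mathbf{P}\zeta$ with $\mathbf{P}\succeq0$. For such a function, put

$$L(g)=c+\mu^T\mathbf{p}+(\Sigma+\mu\mu^T)\bullet\mathbf{P}=g(\mu)+\Sigma\bullet\mathbf{P}.$$

Every $F\in\mathcal{D}$ satisfies

$$\mathbb{E}_F[g(\xi)]=g(\mu)+\operatorname{Cov}_F(\xi)\bullet\mathbf{P}\le L(g). \tag{3.2}$$

A *labeled vector* is a random pair $(\xi,\theta)$ that takes finitely many values in $\mathcal{S}\times\{0,1\}$ and for which the distribution of $\xi$ belongs to $\mathcal{D}$.

The only result we cite is the separation theorem [11, Theorem 11.3]: if $C$ and $N$ are disjoint nonempty convex subsets of a finite dimensional Euclidean space, then there is a vector $y\ne0$ such that $\langle y,c\rangle\ge\langle y,\nu\rangle$ for all $c\in C$ and $\nu\in N$. Neither set needs to be closed.

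**Lemma 3.5.** *Let Assumption 3.3 hold, let $0\le\alpha<1$, and let $f:\mathcal{S}\times\{0,1\}\to\mathbb{R}$. Suppose that $\mathbb{E}[f(\xi,\theta)]\le0$ for every labeled vector with $\mathbb{P}(\theta=1)>\alpha$. Then there are a convex quadratic $g$ and a number $s\ge0$ such that*

$$L(g)=\alpha s,\qquad g(\zeta)\ge s\tau+f(\zeta,\tau)\quad\forall\,(\zeta,\tau)\in\mathcal{S}\times\{0,1\}.$$

*Proof.* Let $\mathbb{S}^m$ be the space of symmetric $m\times m$ matrices. In $\mathbb{R}^m\times\mathbb{S}^m\times\mathbb{R}\times\mathbb{R}$, let $C$ be the convex hull of the points

$$\Phi(\zeta,\tau)=\big(\zeta-\mu,\ \ (\zeta-\mu)(\zeta-\mu)^T-\Sigma,\ \ \alpha-\tau,\ \ -f(\zeta,\tau)\big),\qquad(\zeta,\tau)\in\mathcal{S}\times\{0,1\},$$

and let

$$N=\{0\}\times\{\mathbf{Y}\mid\mathbf{Y}\preceq0\}\times(-\infty,0)\times(-\infty,0).$$

Each point of $C$ equals $\mathbb{E}[\Phi(\xi,\theta)]$ for some random pair with finitely many values. If this point were in $N$, the pair would be a labeled vector with $\mathbb{P}(\theta=1)>\alpha$ and $\mathbb{E}[f(\xi,\theta)]>0$. Hence $C$ and $N$ are disjoint.

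Let $y=(\mathbf{p},\mathbf{P},s,\lambda)\ne0$ be given by the separation theorem. The function $\langle y,\cdot\rangle$ is bounded above on the cone $N$, so it is nonpositive on $N$ and on its closure. This gives $\mathbf{P}\succeq0$, $s\ge0$, and $\lambda\ge0$. Since $0$ lies in the closure of $N$, we also have $\langle y,\Phi(\zeta,\tau)\rangle\ge0$. That is, for all $(\zeta,\tau)\in\mathcal{S}\times\{0,1\}$,

$$g(\zeta):=\mathbf{p}^T(\zeta-\mu)+(\zeta-\mu)^T\mathbf{P}(\zeta-\mu)-\Sigma\bullet\mathbf{P}+\alpha s\ \ge\ s\tau+\lambda f(\zeta,\tau). \tag{3.3}$$

The function $g$ is a convex quadratic with $L(g)=\alpha s$.

Suppose that $\lambda=0$. At $(\zeta,\tau)=(\mu,1)$, inequality (3.3) reads $\Sigma\bullet\mathbf{P}+(1-\alpha)s\le0$. Since $\Sigma\succ0$ and $\alpha<1$, this forces $\mathbf{P}=0$ and $s=0$. Then $\mathbf{p}^T(\zeta-\mu)\ge0$ on $\mathcal{S}$, so $\mathbf{p}=0$ because $\mu$ is interior. This contradicts $y\ne0$. We may therefore normalize $y$ so that $\lambda=1$. ∎

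*Proof of Theorem* 3.4. Fix $\mathbf{x}\in\{0,1\}^n$ and define

$$r(\zeta)=u\Big(\sum_{j=1}^m\zeta_j\,\mathbf{x}^T\mathbf{A}_j\mathbf{x}\Big),\qquad z(\zeta)=2(\mathbf{x}^T\mathbf{B}\zeta-d).$$

The objective (1.1a) is $v=\inf_{F\in\mathcal{D}}\mathbb{E}_F[r(\xi)]$. This number is finite, because $r$ grows at most linearly, $\mathcal{D}$ contains the point mass at $\mu$, and second moments are bounded on $\mathcal{D}$. Constraint (1.1b) says that $\mathbb{P}_F(z(\xi)>0)\le\eta$ for all $F\in\mathcal{D}$.

Choosing the auxiliary variables subject to (3.1f) amounts to choosing $s\ge0$ and two convex quadratics,

$$h(\zeta)=-t+\zeta^T\mathbf{q}+\zeta^T\mathbf{Q}\zeta,\qquad g(\zeta)=\bar t+2\zeta^T\bar{\mathbf{q}}+\zeta^T\bar{\mathbf{Q}}\zeta.$$

In these terms, (3.1a) is $-L(h)$, constraint (3.1b) is $h\ge-r$ on $\mathcal{S}$, and (3.1c)–(3.1e) are

$$L(g)\le\eta s,\qquad g\ge0\ \text{ on }\mathcal{S},\qquad g\ge s+z\ \text{ on }\mathcal{S}. \tag{3.4}$$

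Thus $h$ and $(g,s)$ can be chosen independently.

*The objective.* If $h\ge-r$ on $\mathcal{S}$, then $-L(h)\le v$ by (3.2). Lemma 3.5 applies with $\alpha=0$ and $f(\zeta,\tau)=v-r(\zeta)$. It gives a convex quadratic $g_0$ with $L(g_0)=0$ and $g_0\ge v-r$ on $\mathcal{S}$. So $h=g_0-v$ satisfies (3.1b) and attains $-L(h)=v$.

*System (3.4) implies (1.1b).* Let $F\in\mathcal{D}$ and let $E$ be the event $z(\xi)>0$. By (3.4), $g(\xi)\ge(s+z(\xi))\mathbf{1}_E$ almost surely. Hence, by (3.2),

$$s\,\mathbb{P}_F(E)+\mathbb{E}_F[z(\xi)\mathbf{1}_E]\le L(g)\le\eta s.$$

If $\mathbb{P}_F(E)>\eta$, the first term on the left would be at least $\eta s$ and the second would be positive. Therefore $\mathbb{P}_F(E)\le\eta$.

*Constraint (1.1b) implies that (3.4) has a solution.* Let $(\xi,\theta)$ be a labeled vector with $\mathbb{P}(\theta=1)>\eta$, and put $\xi'=\mathbb{E}[\xi\mid\theta]$. This vector takes its values in $\mathcal{S}$ by convexity, has mean $\mu$, and satisfies

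$$\operatorname{Cov}(\xi')=\operatorname{Cov}(\xi)-\operatorname{Cov}(\xi-\xi')\preceq\Sigma.$$

Its distribution therefore belongs to $\mathcal{D}$. It takes the value $\zeta^*=\mathbb{E}[\xi\mid\theta=1]$ with probability greater than $\eta$, so (1.1b) forces $z(\zeta^*)\le0$. Since $z$ is affine,

$$\mathbb{E}[\theta z(\xi)]=\mathbb{P}(\theta=1)\,z(\zeta^*)\le0.$$

Lemma 3.5 thus applies with $\alpha=\eta$ and $f(\zeta,\tau)=\tau z(\zeta)$. It gives $s\ge0$ and a convex quadratic $g$ with $L(g)=\eta s$ and $g\ge\tau(s+z)$ on $\mathcal{S}$ for $\tau=0,1$. This pair satisfies (3.4).

The first paragraph of the theorem is now proved. The second follows because there are finitely many selections, and because a selection that satisfies (1.1b) with capacity $d-\epsilon$ also satisfies it with capacity $d$. ∎

*Remark* 3.6. It is enough for $\mu$ to lie in the relative interior of $\mathcal{S}$. In the proof of Lemma 3.5, replace the factor $\mathbb{R}^m$ by the linear span of $\mathcal{S}-\mu$. The vector $\mathbf{p}$ then belongs to this span, and $\mathbf{p}^T(\zeta-\mu)\ge0$ on $\mathcal{S}$ still forces $\mathbf{p}=0$.

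*Example* 3.7. Consider one item whose reward and weight both equal $\xi$, with $\mathcal{S}=[0,2]$, $\mu=1$, $\Sigma=1$, and $u(y)=y$. Packing the item has value $1$, and leaving it out has value $0$.

First take $d=2$ and $\eta=0.1$, so that packing satisfies (1.1b). These are the weight data of [2, Example 3.7], where the deterministic program is said to leave the item out. In fact $z\le0$ on $\mathcal{S}$ when $x=1$, so $g=0$ and $s=0$ solve (3.4). The program as stated therefore packs the item, in agreement with Theorem 3.4. The item is excluded if one insists on $s>0$, as happens when $s$ is obtained as the reciprocal of a multiplier. Indeed, the distribution with equal masses at $0$ and $2$ then gives $L(g)\ge s/2>\eta s$.

Now take $d=1/2$ and $\eta=1$. The chance constraint is vacuous at every capacity, so packing is optimal. However, (3.4) would give $s\ge L(g)\ge g(\mu)\ge s+z(\mu)$, whereas $z(\mu)=1$ when $x=1$. The program leaves the item out. Hence even the guarantee relative to $d-\epsilon$ requires $\eta<1$.

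## 4. Conclusions.

We have proved the reformulation theorem of Cheng, Delage, and Lisser from two facts: conditional averaging preserves the family $\mathcal{D}$, and disjoint convex sets can be separated. Under Assumptions 3.2 and 3.3, and for $0\le\eta<1$, the proof gives exactness and attainment without boundedness of the support. The case $s=0$ needs no separate treatment. Since the program (3.1) is unchanged, its semidefinite forms for particular supports and the relaxation of its binary constraints proceed as in [2]. Our argument concerns a single knapsack constraint, and we make no claim about the bounds for joint chance constraints in [2, section 4].
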